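\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\one}{\mathbf e}
\newcommand{\M}{\mathsf M}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\cP}{\mathcal P}

\title{Constant Quadratic Penalties for Cardinality Constraints\\ on Random Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A cardinality constraint can be moved into a quadratic binary objective
by a linear and a quadratic penalty. Ku\v{z}el, Koniorczyk, and Povh gave
a sufficient condition for this encoding to be exact. From it they
obtained quadratic penalties of order $k$ for the sparsest $k$-subgraph
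problem. We start from a necessary and sufficient condition and prove
that on the random graph $G(n,p)$, with $p$ fixed, a penalty independent
of $n$ suffices for most $k$: the expected number of
$k\in[\alpha n,(1-\alpha)n]$ that need a quadratic penalty above $t$ is
$O(n/t)$. The same holds for the densest $k$-subgraph problem, where
constant order is optimal and the earlier condition cannot be met below
$(p/4-o(1))n$. The main step is a bound of constant order on the expected
gap between the degrees inside and outside a sparsest $k$-subgraph.
\end{abstract}

\section{Introduction}

Quantum annealers and many classical heuristics take their input as a
quadratic unconstrained binary optimization (QUBO) problem. Constraints
therefore have to be expressed by penalties~\cite{Lucas}. A large
quadratic penalty hides the objective from a solver of limited precision,
so one wants the smallest penalty that preserves the optimal solutions.

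General penalty bounds are due to Lasserre~\cite{Las} and to Gusmeroli and
Wiegele~\cite{GW}. For cardinality constraints, Mirkarimi et
al.~\cite{Mir} study purely linear penalties, which work on some instances
and fail on others. Bihani et al.~\cite{BKPP} analyze quadratic,
Lagrangian, and augmented Lagrangian encodings of the sparsest
$k$-subgraph (SkS) problem. Ramesh et al.~\cite{Ram} discuss penalties for
random weights, and point out the obstacle that the minimizer is
correlated with the weights.

The closest work is that of Ku\v{z}el, Koniorczyk, and Povh~\cite{KKP}.
Their main theorem is a sufficient condition on a linear penalty $\lambda$
and a quadratic penalty $\eta$. For SkS they deduce that every
$\eta>(k-1)/2$ works. In their experiments on random graphs, however, an
iterative method ends with $\eta<1$ on average. The proved and the
observed penalties thus differ by a factor of order $n$.

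We prove that on $G(n,p)$ a penalty of constant order is enough for all
but an arbitrarily small proportion of the cardinalities. The result
concerns most $k$, not every $k$, and we do not optimize the constant.
The proof is guided by two heuristics from spin glass physics: the
stability bound on small local fields of Palmer and Pond~\cite{PaPo}, and
the principle of marginal stability~\cite{MW}, which predicts that this
bound is attained. We prove the versions we need, using the switching
method of McKay~\cite{McKay} and two standard concentration inequalities.

Section~\ref{sec:exact} characterizes the exact encodings.
Section~\ref{sec:main} states the main theorem and reduces it to a bound
on a degree gap, which is proved in Sections~\ref{sec:setup}
and~\ref{sec:est}. Section~\ref{sec:comp} compares the result with earlier
bounds, and Section~\ref{sec:sum} concludes.

\section{Exact Encodings of a Cardinality Constraint}\label{sec:exact}

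Let $Q\in\mathbb R^{n\times n}$ be symmetric, let $\one$ be the all-ones
vector, and put
\begin{equation}\label{eq:con}
q_l=\min\{\tfrac12x^\top Qx\mid x\in\{0,1\}^n,\ \one^\top x=l\}.
\end{equation}
For $1\le k\le n-1$ and $\eta\ge0$, we call $(\lambda,\eta)$ \emph{exact}
if
\begin{equation}\label{eq:qubo}
\min\{\tfrac12x^\top Qx-\lambda(\one^\top x-k)+\eta(\one^\top x-k)^2
\mid x\in\{0,1\}^n\}
\end{equation}
has the same minimizers as \eqref{eq:con} with $l=k$. Let $\eta_k^*$ be
the infimum of $\eta$ over the exact pairs. The pairs provided by
\cite[Theorem~2.1]{KKP} satisfy $A_k-\eta<\lambda<B_k+\eta$, where
\[
A_k=\max_{i<k}\frac{q_k-q_i}{k-i},\qquad
B_k=\min_{j>k}\frac{q_j-q_k}{j-k}.
\]
In particular they have $\eta>(A_k-B_k)/2$. The following characterization
is elementary. It is the discrete form of Rockafellar's description of
augmented Lagrangians by supporting parabolas~\cite{Roc}.

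\begin{theorem}\label{thm:exact}
The pair $(\lambda,\eta)$ is exact if and only if
$\lambda_-<\lambda<\lambda_+$, where
\[
\lambda_-=\max_{i<k}\Big\{\frac{q_k-q_i}{k-i}-\eta(k-i)\Big\},\qquad
\lambda_+=\min_{j>k}\Big\{\frac{q_j-q_k}{j-k}+\eta(j-k)\Big\}.
\]
Consequently
\begin{equation}\label{eq:eta}
\eta_k^*=\max_{i<k<j}\frac1{j-i}
\Big(\frac{q_k-q_i}{k-i}-\frac{q_j-q_k}{j-k}\Big)^+,
\end{equation}
and $\lambda_+-\lambda_-\ge2(\eta-\eta_k^*)$ for $\eta\ge\eta_k^*$.
\end{theorem}

\begin{proof}
Exactness means that $q_l-\lambda(l-k)+\eta(l-k)^2>q_k$ for all $l\ne k$.
The inequalities with $l<k$ say $\lambda>\lambda_-$, and those with $l>k$
say $\lambda<\lambda_+$. The other claims follow from $j-i\ge2$ and
\[
\lambda_+-\lambda_-=\min_{i<k<j}
\Big\{\eta(j-i)-\frac{q_k-q_i}{k-i}+\frac{q_j-q_k}{j-k}\Big\}.\qedhere
\]
\end{proof}

Since $\lambda_-\le A_k-\eta$ and $\lambda_+\ge B_k+\eta$, this contains
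the condition of~\cite{KKP}. The rest of the paper is about the size of
\eqref{eq:eta}.

\section{Application to Random Graphs}\label{sec:main}

Let $G$ be a graph on $V=\{1,\dots,n\}$ with adjacency matrix $A$. The
choice $Q=A$ is the SkS problem, and $Q=-A$ is the densest $k$-subgraph
problem.

In the worst case the bound $(k-1)/2$ of~\cite{KKP} can hardly be
improved. Join every vertex of an independent set of size $k-1$ to every
vertex of a cycle of length $k+1$. Then $q_{k-1}=0$, $q_k=k-1$, and
$q_{k+1}\le k+1$, so $\eta_k^*\ge(k-3)/2$. Our main theorem shows that
random graphs behave very differently.

\begin{theorem}\label{thm:main}
For $p\in(0,1)$ and $\alpha\in(0,1/2)$ there is $C=C(p,\alpha)$ with the
following property. If $G\sim G(n,p)$ and $Q=A$ or $Q=-A$, then for all
$n$ and all $t>0$,
\[
\E\,\#\{k\in[\alpha n,(1-\alpha)n]:\ \eta_k^*>t\}\le\frac{Cn}{t}.
\]
\end{theorem}

For $S\subset V$ let $d_v$ be the number of neighbors of $v$ in $S$. The
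\emph{degree gap} of $S$ is
\[
\gamma(G,S)=\min_{v\notin S}d_v-\max_{v\in S}d_v .
\]
Let $\gamma_k$ be the maximum of $\gamma(G,S)^+$ over the sparsest
$k$-sets $S$.

\begin{theorem}[Degree gap]\label{thm:gap}
If $G\sim G(n,p)$ and $\alpha n\le k\le(1-\alpha)n$, then
$\E\gamma_k\le C(p,\alpha)$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main} from Theorem~\ref{thm:gap}]
Let $Q=A$. We may assume $t\ge2/\alpha$. The increments $q_{l+1}-q_l$ lie
in $[0,n]$. Adding the best vertex to a sparsest $l$-set, and deleting the
worst one from it, shows that
\[
\Delta_l:=q_{l+1}-2q_l+q_{l-1}\le\gamma_l .
\]
Let $I$ be the set of integers in $[\alpha n/2,(1-\alpha/2)n]$. The sum
$\sum_I\Delta_l$ telescopes and is at least $-n$. Hence
$\sum_I\Delta_l^-\le n+\sum_I\gamma_l$, which has expectation $O(n)$.

Suppose that $k\in[\alpha n,(1-\alpha)n]$ and $\eta_k^*>t$. By
\eqref{eq:eta} there are $i<k<j$ such that some increment between $i$ and
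$k$ exceeds some increment between $k$ and $j$ by more than $t(j-i)$.
Thus $j-i<n/t$, so $i,j\in I$, and $\sum_{i<l<j}\Delta_l^->t(j-i)$. Take a
minimal family of these intervals $(i,j)$ covering all such $k$. No point
lies in three of them, so the number of such $k$ is at most
$(2/t)\sum_I\Delta_l^-$. This is the covering argument of the
Hardy--Littlewood maximal inequality.

For $Q=-A$, the values $q_l$ are the SkS values of the complement minus
$\binom l2$. By \eqref{eq:eta}, subtracting $\binom l2$ raises $\eta_k^*$
by at most $1/2$. The complement has law $G(n,1-p)$.
\end{proof}

\begin{corollary}\label{cor:bis}
For $p,\delta\in(0,1)$ there is $\eta=\eta(p,\delta)$ such that, for every
$n$, the following holds with probability at least $1-\delta$. For all but
at most $\delta n$ values of $k$, the SkS encoding of $G(n,p)$ with this
$\eta$ is exact for some integer $\lambda\in[0,n]$. For these $k$,
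bisection on $\lambda$ finds a sparsest $k$-subgraph with at most
$\lceil\log_2(n+2)\rceil$ exact solutions of \eqref{eq:qubo}.
\end{corollary}

\begin{proof}
Take $\alpha=\delta/4$, $t=2C/\delta^2$, and $\eta=t+1$, and apply
Markov's inequality. If $\eta_k^*\le t$, then $\lambda_+-\lambda_-\ge2$,
$\lambda_-<n$, and $\lambda_+>0$, so the integer exists. A minimizer of
cardinality below $k$ shows that $\lambda\le\lambda_-$, and one of
cardinality above $k$ shows that $\lambda\ge\lambda_+$. A minimizer of
cardinality $k$ is optimal.
\end{proof}

\section{The Degree Gap: Setup}\label{sec:setup}

To show that a wide gap is unlikely, we move a vertex towards the gap by
changing its edges, and count the ways of doing so. The difficulty is that
another $k$-set may then become sparser than $S$. We compensate by moving
other vertices slightly away from the gap. This is cheap when only
$O(u^2)$ vertices have degree within $u$ of the gap, so that estimate has
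to be proved first.

Below, $c$ and $C$ denote positive constants depending only on $p$ and
$\alpha$. A \emph{dyadic} number is one of $1,2,4,\dots$. We choose a
large dyadic $\Lambda$, then a much larger dyadic $y_0$, and put
\[
R=\Lambda^{16},\qquad t_0=y_0^2 .
\]
The constants $c,C$ do not depend on these choices. Since $\gamma_k\le n$,
we may assume that $n$ is large in terms of all of them.

\subsection{States and Their Mass}

Let $J=A-p(\one\one^\top-\mathrm{Id})$, let $J_T$ be its principal
submatrix on $T$, and let $\|\cdot\|$ denote the operator norm of a
matrix. We use two standard facts.
\begin{itemize}
\item[(F1)] There is a constant $L$ such that
$\PP(\|J_T\|>\rho)\le e^{-c\rho^2}\le4^{-|T|}$ whenever
$\rho\ge L\sqrt{|T|}$ \cite[Corollary~4.4.8]{Ver}.
\item[(F2)] (Talagrand) If $W$ is a concave $\kappa$-Lipschitz function of
independent variables in $[-1,1]$, then
$\PP(|W-\E W|\ge s)\le Ce^{-cs^2/\kappa^2}$ \cite[Theorem~2.1.13]{Tao}.
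\end{itemize}

Fix $S=\{1,\dots,k\}$. We call $V\setminus S$ side $+$ and $S$ side $-$. A
\emph{state} is a pair $(G,\lambda)$ with $\lambda\in\mathbb Z$. Its
\emph{heights} are
\[
h_v=d_v-\lambda\quad(v\notin S),\qquad h_v=\lambda-d_v\quad(v\in S).
\]
Let $N_\pm(u)$ be the number of vertices on side $\pm$ with height at most
$u$. For any vector $a$ we write $a(D)=\sum_{v\in D}a_v$.

An \emph{exchange} is a set $D\subset V$, possibly empty, with equally
many vertices on both sides. Let $z_D=1_{D\setminus S}-1_{D\cap S}$, and
let $e_G(U)$ count the edges inside $U$. The cost of $D$ is
\begin{equation}\label{eq:X}
X_G(D):=e_G(S\triangle D)-e_G(S)=h(D)+\tfrac12z_D^\top Az_D
=h(D)+\tfrac12z_D^\top Jz_D-\tfrac p2|D|.
\end{equation}
We do not require $S$ to be optimal. Instead we define the weight of a
graph and the \emph{mass} of a set of states by
\[
w(G)=\min_De^{X_G(D)}=e^{q_k-e_G(S)}\le1,\qquad
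\M(\cA)=\binom nk\sum_{(G,\lambda)\in\cA}\PP(G)\,w(G).
\]
Write $\M[h]$ for the mass of all states with height vector $h$. Let
$\Omega_t$ be the set of states with all heights at least $t$, and put
$Z=\M(\Omega_{t_0})$.

For an integer $t\ge1$, a graph occurs in exactly $(\gamma(G,S)-2t+1)^+$
states of $\Omega_t$. By symmetry among the $k$-sets,
\begin{equation}\label{eq:link}
\E(\gamma_k-2t)^+\le\M(\Omega_t),\qquad
\M(\Omega_{t_0}\cap\{S\text{ is the unique optimum}\})\le\E\gamma_k .
\end{equation}

Call $G$ \emph{tame} if $\|J\|\le L\sqrt n$. The states of $\Omega_1$ that
are not tame have mass at most $n2^n4^{-n}\le1$. For a tame state of
$\Omega_1$,
\begin{equation}\label{eq:tame}
\sum_v(d_v-pk)^2\le Cn^2,\qquad|\lambda-pk|\le C\sqrt n .
\end{equation}
The first bound follows from $\|J1_S\|_2\le Ln$. It gives a vertex with
$|d_v-pk|\le C\sqrt n$ on each side, which yields the second.

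\subsection{Switchings}

Put $\varepsilon=\alpha p(1-p)/10$. Fix a set $T$, possibly empty, with
$|T|\le\varepsilon n/4$, and let $S_0=S\setminus T$. We use three moves,
each specified by a pair $\{i,j\}$.
\begin{itemize}
\item \emph{Raising $v\notin S$.} Take non-neighbors $i,j\in S_0$ of $v$,
and add $vi$ and $vj$.
\item \emph{Raising $v\in S$.} Take nonadjacent neighbors $i,j\in S_0$ of
$v$, delete $vi$ and $vj$, and add $ij$.
\item \emph{Padding.} Take nonadjacent $i,j\notin S\cup T$, and add $ij$.
\end{itemize}
\emph{Lowering} is the inverse of raising. Raising $v$ adds $2$ to $h_v$
and changes no other height. Padding changes no height, and no move
changes $G[T]$.

If $x$ is the indicator of $S\triangle D$, the three moves change $X(D)$
by
\[
x_v(x_i+x_j),\qquad1+x_ix_j-x_v(x_i+x_j),\qquad x_ix_j,
\]
respectively. All three are nonnegative. More precisely:
\begin{itemize}
\item[(i)] raising $v\in D$ adds at most $2$, and adds at least $1$ unless
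$i,j\in D$;
\item[(ii)] raising $v\notin D$ adds $1$ if $v\in S$ and $i,j\in D$, and
adds $0$ otherwise;
\item[(iii)] padding adds $1$ if $i,j\in D$.
\end{itemize}

A \emph{plan} consists of an integer $b\ge0$ and vectors
$a,f\in\mathbb Z_{\ge0}^V$, which must be supported on $T$ if
$T\ne\emptyset$. It prescribes, in a fixed order, $a_v$ raisings of each
$v$, then $b$ paddings, then $f_v$ lowerings of each $v$.

The \emph{backward process} starts at a graph $G'$ and runs through the
plan in reverse. At each step it makes a uniformly random move of the
inverse type. It is killed if fewer than $\varepsilon^2n^2$ such moves are
available, or if the current graph violates
\begin{equation}\label{eq:disc}
\Big|e_G(U)-p\binom{|U|}2\Big|\le(L+3)n^{3/2}\quad\text{for all }U\subset V.
\end{equation}
Let $K(G',G)$ be the probability that it survives and ends at $G$.

\begin{lemma}\label{lem:switch}
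There are constants $c_0\in(0,1]$ and $C_0$ with the following properties.

(a) For every $G'$ and every exchange $D$,
\[
\sum_GK(G',G)\,e^{X_G(D)}\le\exp\big(X_{G'}(D)-g(D)+\ell_f(D)\big).
\]
Here $g(D)=c_0a(D)$ if $|D|\le\varepsilon n$, $g(D)=c_0b$ otherwise, and
\[
\ell_f(D)=2f(D)+C_0f(S)|D|/n .
\]

(b) Let $G$ be tame, and put
$\beta_v=\big|\deg_{S_0}(v)-p|S_0|\big|+2a_v+2f_v+\sqrt n$, where
$\deg_{S_0}(v)$ counts the neighbors of $v$ in $S_0$. Suppose the plan has
at most $n^{3/2}$ moves, and $\beta_v\le\varepsilon n$ whenever
$a_v+f_v>0$. Then
\[
\PP(G)\le\exp\Big(\frac Cn\sum_v(a_v+f_v)\beta_v+\frac{Cb}{\sqrt n}\Big)
\sum_{G'}\PP(G')K(G',G).
\]
\end{lemma}

\begin{proof}
(a) We bound the conditional expectation of the factor by which one
backward step multiplies $e^{X(D)}$. Undoing a raising or a padding gives
a factor at most $1$. In any step, the chosen pair lies in $D$ with
probability at most $|D|^2/(2\varepsilon^2n^2)$.

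If $|D|\le\varepsilon n$, then by (i), undoing a raising of $v\in D$ has
expected factor at most $(1+e^{-1})/2$. If $|D|>\varepsilon n$, then
$D\setminus(S\cup T)$ has at least $\varepsilon n/4$ vertices, and so at
least $cn^2$ edges by \eqref{eq:disc}. By (iii), undoing a padding then
has expected factor at most $1-c$.

Undoing a lowering of $v$ gives a factor at most $e^2$ if $v\in D$. If
$v\notin D$, then by (ii) the expected factor is $1$ for $v\notin S$, and
at most $1+C|D|^2/n^2$ for $v\in S$. Multiplying these bounds proves (a).

(b) Run the plan forward from $G_0=G$ with uniform choices, obtaining
$G_1,G_2,\dots$. Let $\phi_r$ be the number of choices for step $r$ at
$G_{r-1}$, and $\phi_r'$ the number of inverse moves at $G_r$. A move
changes at most three pairs, so every $G_r$ satisfies \eqref{eq:disc}. If
$a_v+f_v>0$, then $\deg_{S_0}(v)$ changes only in the moves at $v$, by the
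support condition. It therefore stays within $\beta_v$ of $p|S_0|$.

Put $n_1=|S_0|^2/2$ and $n_2=|V\setminus(S\cup T)|^2/2$. The numbers of
choices are as follows, up to an error $O(n\beta_v)$ in the first two rows
and $O(n^{3/2})$ in the last.
\[
\begin{array}{lccc}
&\text{moves}&\text{inverse moves}&\PP(G_r)/\PP(G_{r-1})\\\hline
\text{raising }v\notin S&(1-p)^2n_1&p^2n_1&p^2/(1-p)^2\\
\text{raising }v\in S&p^2(1-p)n_1&p(1-p)^2n_1&(1-p)/p\\
\text{padding}&(1-p)n_2&pn_2&p/(1-p)
\end{array}
\]
All counts are at least $\varepsilon^2n^2$, since $v$ keeps at least
$p\alpha n/2$ neighbors and $(1-p)\alpha n/2$ non-neighbors in $S_0$.
Hence no forward path is killed when reversed, and
\[
\sum_{G'}\PP(G')K(G',G)
=\PP(G)\;\E\prod_r\frac{\PP(G_r)\,\phi_r}{\PP(G_{r-1})\,\phi_r'} .
\]
By the table, each factor is $\exp(O(\beta_v/n))$ for a raising or
lowering of $v$, and $\exp(O(n^{-1/2}))$ for a padding.
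\end{proof}

\subsection{Resampling a Subgraph}

For dyadic $y$, let $\cP_y$ be the set of tame states of $\Omega_{t_0}$
such that
\[
N_\pm(u)\le Ru^2\quad\text{for all dyadic }u\ge y .
\]
These states have $N_\pm(u)\le4Ru^2$ for all real $u\ge y$. For
$T\subset V$ put
\[
\Phi_y(T)=\nu+\sum_{v\in T}\log(1+h_v/\sqrt\nu),\qquad
\nu=\max\{|T|,y^2\}.
\]
The right side increases with $\nu$ for $\nu\ge|T|$, so $\Phi_y(T)$ is
nondecreasing in both $y$ and $T$. Let $\cG_y$ consist of the states of
$\cP_y$ with
\[
\|J_T\|^2\le\Lambda\,\Phi_y(T)\quad\text{for all }T\subset V.
\]
Then $\cG_y\subset\cG_{2y}$.

On $\cG_y$, formula \eqref{eq:X} gives
$X(D)\ge h(D)-|D|\sqrt{\Lambda\Phi_y(D)}$. Put $\nu=\max\{|D|,y^2\}$. From
$\sqrt{\Phi_y(D)}\le\Phi_y(D)/\sqrt\nu$ and $|D|\le\nu$ we get
\begin{equation}\label{eq:stiff}
X(D)\ge\sum_{v\in D}\Big(h_v-\sqrt{\Lambda\nu}\,
\big(1+\log(1+h_v/\sqrt\nu)\big)\Big)
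\ge\sum_{v\in D}\Big(\frac{h_v}2-\Lambda\sqrt\nu\Big).
\end{equation}
The second inequality holds term by term, because
$\sqrt\Lambda\log(1+\xi)\le\sqrt{\Lambda\xi}\le(\xi+\Lambda)/2$.

Fix a sufficiently small $\varepsilon_1=\varepsilon_1(p,\alpha)$. Call $T$
\emph{ordinary} if $1\le|T|\le\varepsilon_1n$ and
$|d_v-pk|\le\varepsilon_1n$ for all $v\in T$.

\begin{lemma}\label{lem:resample}
Let $m\ge1$, $\nu=\max\{m,y^2\}$, $\rho\ge\sqrt\nu$, and $\varphi>0$. For
every $m$-set $T$, let $\mathcal F_T$ be a family of graphs on $T$, all
with $\|J_T\|\le\rho$, whose probability is at most $\pi$. The states of
$\cP_y$ that have an ordinary $m$-set $T$ with $G[T]\in\mathcal F_T$ and
$\Phi_y(T)\le\varphi$ have mass at most
\[
\pi R^\nu\exp(C\rho\sqrt\nu+3\varphi)\,Z .
\]
\end{lemma}

\begin{proof}
Let $\cA_T$ be the set of these states with witness $T$. Fix a graph $F$
that occurs as $G[T]$ in $\cA_T$, and a graph $F'$ on $T$ with
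$\|J_T\|\le L\sqrt m$. Let $B$ be the adjacency matrix of $F'$ minus that
of $F$, and let $\xi=B1_{S\cap T}$. Then
$\|B\|\le\min\{C\rho,\,2L\sqrt n,\,m\}$. Replacing $F$ by $F'$ changes
$d_v$ by $\xi_v$ for $v\in T$, and decreases $X(D)$ by at most
$\sum_{v\in D\cap T}(|\xi_v|+\|B\|)$.

Use the plan with $f=0$, $b=\|a\|_1$, and
\[
a_v=\lceil(|\xi_v|+\|B\|)/c_0\rceil\quad(v\in T).
\]
Then $a_v\le Cm$ and $\|a\|_2\le C\sqrt m\min\{\rho,\sqrt n\}$. For small
$\varepsilon_1$, Lemma~\ref{lem:switch}(b) applies on $\cA_T$. Tameness
gives $\sum_{v\in T}\beta_v^2\le Cn^2$, so the exponent there is at most
$C\|a\|_2\le C\rho\sqrt\nu$.

For $G'$ with $G'[T]=F$, let $G''$ be $G'$ with $F$ replaced by $F'$. We
have $g(D)\ge c_0a(D)$ for all $D$, so Lemma~\ref{lem:switch}(a) gives
\[
\sum_GK(G',G)w(G)\le\min_De^{X_{G'}(D)-c_0a(D)}\le w(G'').
\]
Also $\PP(G')\PP(F')=\PP(G'')\PP(F)$. The heights $h''$ of $(G'',\lambda)$
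and $h$ of $(G,\lambda)$ satisfy
\begin{equation}\label{eq:image}
h''\ge h,\qquad\|h''-h\|_1\le C\rho m .
\end{equation}
Let $\cA_T^*\subset\Omega_{t_0}$ be the set of states whose heights
satisfy \eqref{eq:image} for some $h$ occurring in $\cA_T$. We have shown
that
\[
\PP(F')\,\M(\cA_T\cap\{G[T]=F\})
\le e^{C\rho\sqrt\nu}\,\PP(F)\,\M(\cA_T^*\cap\{G[T]=F'\}).
\]
By (F1), the permitted $F'$ have total probability at least $1/2$. Summing
over $F$ and $F'$ gives
$\M(\cA_T)\le2\pi e^{C\rho\sqrt\nu}\M(\cA_T^*)$.

It remains to bound the overlap of the sets $\cA_T^*$. A state in one of
them has $N_\pm(u)\le4Ru^2$ for $u\ge y$, so
$\sum_v(1+h''_v/\sqrt\nu)^{-3}\le CR\nu$. Therefore
\[
\sum_{|T|=m}\ \prod_{v\in T}(1+h''_v/\sqrt\nu)^{-3}
\le\frac{(CR\nu)^m}{m!}\le(CeR)^\nu .
\]
By \eqref{eq:image}, each $T$ for which the state lies in $\cA_T^*$
contributes at least $\exp(-3\varphi-C\rho\sqrt\nu)$ to the left side.
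This bounds the number of such $T$. Summing over $T$ proves the lemma,
since $\nu\le\rho\sqrt\nu$.
\end{proof}

\begin{lemma}\label{lem:norm}
For every dyadic $y$ we have $\M(\cP_y\setminus\cG_y)\le e^{-y}Z$.
\end{lemma}

\begin{proof}
Suppose that $\|J_T\|^2>\Lambda\Phi_y(T)$. For large $\Lambda$, tameness
forces $|T|\le\varepsilon_1n$. By \eqref{eq:tame}, at most $C$ vertices
have $|d_v-pk|>\varepsilon_1n$. Deleting them from $T$ changes the norm by
at most $C\sqrt{|T|}$. Hence some ordinary $T$ has
$\|J_T\|^2>\Lambda\Phi_y(T)/4$.

Let $m=|T|$, and let $\rho$ be dyadic with $\rho/2<\|J_T\|\le\rho$. Then
$\nu\le\Phi_y(T)\le\varphi:=4\rho^2/\Lambda$. For given $m$ and $\rho$,
(F1) and Lemma~\ref{lem:resample} bound the mass by
\[
\exp\Big(-c\rho^2+\frac{4\rho^2\log R}\Lambda
+\frac{C\rho^2}{\sqrt\Lambda}\Big)Z\le e^{-c\rho^2/2}Z .
\]
Now sum over $m\le\rho^2$ and dyadic $\rho\ge y\sqrt\Lambda/2$.
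\end{proof}

\subsection{Compensation}

We next raise vertices at random so that every nonempty exchange gains
some slack. The data are a dyadic $y\le\sqrt n$, a number
$0<\tau\le y/\Lambda^2$, a side $s(u)$ for each dyadic $u\ge y$, a number
$\Gamma\ge1$, and a set $\cA\subset\cG_y$ on which
\begin{equation}\label{eq:Gamma}
\sum_{u\ge y\ \mathrm{dyadic}}N_{s(u)}(u)\,u^{-3}\le\Gamma/y .
\end{equation}
The choice $s\equiv+$, $\Gamma=2R$ is always valid, and we use it unless
we say otherwise.

Put $u_0=64\Lambda y$, $C_1=64/c_0$, and $\kappa_u=C_1\tau u_0^2/u^3$. Let
$U_v$ be the set of dyadic $u\in[u_0,128\Lambda\sqrt n]$ such that $v$ is
on side $s(u)$. Define the nonincreasing function
\[
\psi_v(\xi)=\sum_{u\in U_v}\kappa_u\,(u/2-\xi)^+\qquad(\xi\in\mathbb R).
\]
It is at most $C_1\tau$ for $\xi\ge0$. For $h'\in\mathbb Z_{>0}^V$ put
\[
\pi_{h'}(a)=\prod_v\big(1-|a_v-\psi_v(h'_v)|\big)^+,\qquad
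a\in\mathbb Z_{\ge0}^V .
\]
This is the law of independent unbiased roundings of the numbers
$\psi_v(h'_v)$. A \emph{source} of $h'$ is a state of $\cA$ with heights
$h=h'-2a$, where $\pi_{h'}(a)>0$. Every source satisfies
\begin{equation}\label{eq:source}
|h'_v-2\psi_v(h'_v)-h_v|<2,\qquad0\le h'_v-h_v\le2\lceil C_1\tau\rceil .
\end{equation}
If $h'$ has a source, define its slack by
\[
\sigma(D)=\max\Big\{\tau\min\{|D|,y^2\},\
\min_{\text{sources }(G,\lambda)}\big(X_G(D)-\log w(G)\big)\Big\}.
\]

\begin{lemma}\label{lem:comp}
There are numbers $\mu(h')\ge0$, vanishing unless $h'$ has a source, with
the following properties.

(a) $\sum_{h'}\mu(h')\ge\frac12\exp(-C\Lambda^4\Gamma\tau y)\,\M(\cA)$.

(b) Let $h'$ have a source. Let $f\in\mathbb Z_{\ge0}^V$ satisfy
$\|f\|_1\le n^{3/2}/2$, and $f_v,h'_v\le\Lambda\sqrt n$ whenever $f_v>0$.
Then
\[
\mu(h')\le e^{C\Lambda\|f\|_1/\sqrt n}\binom nk\sum_{(G',\lambda)}
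\PP(G')\min_D\exp\big(X_{G'}(D)-\sigma(D)+\ell_f(D)\big),
\]
where the sum is over the states with heights $h'-2f$. In particular, if
$\ell_f\le\sigma$, then
$\mu(h')\le e^{C\Lambda\|f\|_1/\sqrt n}\,\M[h'-2f]$.
\end{lemma}

\begin{proof}
Use $T=\emptyset$ and $b=\lceil\tau y^2/c_0\rceil$. For a source with
heights $h'-2a$, and $f$ as in (b), the plan $(a,b,f)$ has at most
$n^{3/2}$ moves. Each vertex it raises or lowers has
$\beta_v\le C\Lambda\sqrt n$ by \eqref{eq:tame}. So
Lemma~\ref{lem:switch}(b) applies, with exponent at most
$\delta\|a\|_1+\delta\|f\|_1+Cb/\sqrt n$, where $\delta=C\Lambda/\sqrt n$.
With these constants define
\[
\mu(h')=e^{-Cb/\sqrt n}\sum_a\pi_{h'}(a)\,e^{-\delta\|a\|_1}\,
\M(\cA\cap\{h=h'-2a\}).
\]

(a) Fix a state of $\cA$. Its coefficient in $\sum\mu(h')$ is
$e^{-Cb/\sqrt n}$ times the product over $v$ of
\[
\sum_{j\ge0}(1-|\zeta_j|)^+e^{-\delta j},\qquad
\zeta_j=j-\psi_v(h_v+2j).
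\]
We have $\zeta_0\le0$ and $1\le\zeta_{j+1}-\zeta_j\le1+\theta_v$, where
\[
\theta_v=2\sum_{u\in U_v,\ u>2h_v}\kappa_u\le C\Lambda^{-3}.
\]
Take $j$ with $\zeta_j\le0<\zeta_{j+1}$. The numbers $(1-|\zeta_j|)^+$ and
$(1-|\zeta_{j+1}|)^+$ have sum in $[1-\theta_v,1]$, and the second is at
most $|\zeta_j|$. Using $e^{-\xi}\ge1-\xi$, the factor of $v$ is at least
\[
1-\theta_v-\delta(j+|\zeta_j|)\ge1-\theta_v-\delta\psi_v(h_v)
\ge e^{-C\Lambda^2\theta_v},
\]
because $\psi_v(h_v)\le32\Lambda\sqrt n\,\theta_v$. By \eqref{eq:Gamma},
$\sum_v\theta_v\le C\Lambda^2\Gamma\tau y$. Finally
$b/\sqrt n\le C\tau y+n^{-1/2}$.

(b) Let $K_a$ be the kernel of the plan $(a,b,f)$. By
Lemma~\ref{lem:switch}(b),
\[
\mu(h')\le e^{\delta\|f\|_1}\binom nk\sum_{(G',\lambda)}\PP(G')\,\Sigma,
\qquad
\Sigma=\sum_a\pi_{h'}(a)\sum_{G:\,(G,\lambda)\in\cA}K_a(G',G)\,w(G).
\]
Only sources contribute to $\Sigma$. Fix $D$, and let $\sigma_1(D)$ be the
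second entry in the definition of $\sigma(D)$. Sources satisfy
$w(G)\le e^{X_G(D)-\sigma_1(D)}$, so Lemma~\ref{lem:switch}(a) gives
\[
\Sigma\le\exp\big(X_{G'}(D)-\sigma_1(D)+\ell_f(D)\big)
\sum_a\pi_{h'}(a)e^{-g(D)} .
\]
Both $\sigma_1$ and $g$ are nonnegative. It therefore suffices to show
that either $\sigma_1(D)\ge\tau|D|$, or the last sum is at most
$\exp(-\tau\min\{|D|,y^2\})$. For $|D|>\varepsilon n$ the latter holds by
the choice of $b$.

Let $|D|\le\varepsilon n$. An unbiased rounding $a_v$ of $\xi\ge0$ has
$\E e^{-c_0a_v}\le e^{-c_0\xi/2}$, so the last sum is at most
$\exp(-\frac{c_0}2\sum_{v\in D}\psi_v(h'_v))$. Put $\nu=\max\{|D|,y^2\}$,
and let $u$ be dyadic with $64\Lambda\sqrt\nu\le u<128\Lambda\sqrt\nu$.

Suppose that $h'(D)\le u|D|/8$. Half of $D$ lies on side $s(u)$, so
\[
\sum_{v\in D}\psi_v(h'_v)\ge\frac{\kappa_uu|D|}8
\ge\frac{C_1\tau|D|y^2}{32\nu}=\frac2{c_0}\,\tau\min\{|D|,y^2\}.
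\]
Suppose instead that $h'(D)>u|D|/8$. By \eqref{eq:source}, every source
has $h(D)\ge u|D|/16$. Then \eqref{eq:stiff} gives
$\sigma_1(D)\ge u|D|/64\ge\tau|D|$.
\end{proof}

\section{The Degree Gap: Estimates}\label{sec:est}

\subsection{Few Vertices Are Close to the Gap}

If both sides had many low vertices, some exchange among them would
usually improve $S$. This gives our first estimate.

\begin{lemma}\label{lem:both}
For dyadic $y\ge y_0$, the states of $\cG_y$ with
$\min\{N_+(y),N_-(y)\}>\Lambda^3y^2$ have mass at most $2e^{-y}Z$.
\end{lemma}

\begin{proof}
We may assume $\Lambda^3y^2<n$. First let $\cA$ be the set of states of
$\cG_y$ with $w\le e^{-y^3}$. Apply Lemma~\ref{lem:comp} with $\tau=1$ and
$f=0$. Given $G'$ in part (b), let $D$ minimize $X_{G'}$. If
$|D|>y^{3/2}$, then $\sigma(D)\ge y^{3/2}$. Otherwise
$X_{G'}(D)\ge-|D|^2/4\ge-y^3/4$ by \eqref{eq:X}, while
$\sigma(\emptyset)\ge y^3$. In both cases the minimum in (b) is at most
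$e^{-y^{3/2}}w(G')$. For large $y_0$ it follows that
\[
\M(\cA)\le2\exp(C\Lambda^4Ry-y^{3/2})Z\le e^{-y}Z .
\]

In the remaining states, $X(D)\ge-y^3$ for all $D$. Put $r=\Lambda^2y^2$
and $l=\Lambda y^2$. For a set $T$ with $r$ vertices on each side, pair
the two sides in the order of their labels. A set $I\subset\{1,\dots,r\}$
of pairs is an exchange, with vector $z_I$. Define
\[
W=\binom rl^{-1}\sum_{|B|=l}\ \min_{I\subset B}\tfrac12z_I^\top Jz_I ,
\]
where $B$ ranges over subsets of $\{1,\dots,r\}$. This is a concave
function of the entries of $J_T$. Its partial derivatives have absolute
value at most $\Lambda^{-2}$ for the at most $2r^2$ entries between
different pairs, and at most $\Lambda^{-1}$ for the $r$ entries within
pairs. So its squared Lipschitz constant is at most $3y^4$.

To bound $\E W$ in $G(n,p)$, split $B$ into halves $B_1$ and $B_2$. Put
$\xi_j=z_{\{j\}}^\top Jz_{B_1}$ and $I=B_1\cup\{j\in B_2:\xi_j<0\}$. The
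entries within $B_1$ and within $B_2$ are independent of $I$, and
contribute zero in expectation. Each $\xi_j$ is a sum of $2l$ independent
centered bounded variables of variance $p(1-p)$, so its second and fourth
moments give $\E\xi_j^-\ge c\sqrt l$. Hence $\E W\le-cl^{3/2}$. Since
$ly=l^{3/2}/\sqrt\Lambda$, (F2) yields
\[
\PP(W\ge-3ly)\le Ce^{-cl^3/y^4}=Ce^{-c\Lambda r}.
\]

Each remaining state has such a set $T$ with all heights at most $y$. This
set is ordinary, $\Phi_y(T)\le4r$, and $\|J_T\|\le2\sqrt{\Lambda r}$. By
\eqref{eq:X}, it has $W\ge-y^3-2ly\ge-3ly$. Lemma~\ref{lem:resample}, with
$m=\nu=2r$, bounds the mass of these states by
\[
\exp\big(-c\Lambda r+2r\log R+C\sqrt\Lambda\,r\big)Z\le e^{-y}Z.\qedhere
\]
\end{proof}

Exchanges are balanced, so this argument controls only the less crowded
side. The other side is handled by counting.

\begin{lemma}\label{lem:one}
For dyadic $y\ge y_0$ we have $\M(\cG_{2y}\setminus\cP_y)\le2e^{-y}Z$.
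\end{lemma}

\begin{proof}
Such a state has a side $s$ with $N_s(y)>m:=Ry^2$. In particular
$y\ge t_0$ and $m<n$. Put $Y=\sqrt m=\Lambda^8y$. By
Lemma~\ref{lem:both}, after discarding mass at most $e^{-y}Z$ we have
$\min\{N_+(u),N_-(u)\}\le\Lambda^3u^2$ for all dyadic $u\ge Y$.

Let $s(u)$ be a side attaining this minimum for $Y\le u<RY$, and let
$s(u)=+$ for $u\ge RY$. The values of $s$ and of the $s(u)$ divide the
states into at most $2R$ classes. Fix a class $\cA$. It satisfies
\eqref{eq:Gamma} with $Y$ in place of $y$ and $\Gamma=4\Lambda^3$. Apply
Lemma~\ref{lem:comp} with these data and $\tau=(4+2C_0)y$. Then
\[
\sum\mu(h')\ge\tfrac12e^{-Cm/\Lambda}\M(\cA).
\]

For each $h'$ with a source, fix one source and $m$ vertices on side $s$
whose heights in that source are at most $y$. For any subset $F$ of these
vertices put $f=2y1_F$. Then
$\ell_f(D)\le\tau\min\{|D|,m\}\le\sigma(D)$. The other hypotheses of
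Lemma~\ref{lem:comp}(b) follow from \eqref{eq:source} and
$y\le\Lambda^{-8}\sqrt n$. Hence
\[
\mu(h')\le e^{Cm/\Lambda}\M[h''],\qquad h''=h'-4y1_F .
\]
By \eqref{eq:source} and the monotonicity of $\psi_v$, the set $F$
consists exactly of the vertices on side $s$ with
$h''_v-2\psi_v(h''_v)<-1$. So $(h',F)\mapsto h''$ is injective.

We claim that the masses $\M[h'']$ sum to at most $Z$. On side $s(u_0)$ we
have $\psi_v(\xi)\ge\tau$ for $\xi\le u_0/4$. By \eqref{eq:source}, every
vertex on that side has
\[
h'_v\ge\min\{u_0/4,\ t_0+2\tau-2\}\ge t_0+4y .
\]
If $s(u_0)=s$, all entries of $h''$ are thus at least $t_0$. Otherwise,
shift $\lambda$ by $4y$ so that the heights on side $s$ increase. This
preserves mass, is the same shift throughout the class, and makes all
heights at least $t_0$. The claim follows.

Thus $2^m\M(\cA)\le2e^{Cm/\Lambda}Z$. All classes together have mass at
most $4R\,2^{-m/2}Z\le e^{-y}Z$.
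\end{proof}

Every tame state of $\Omega_{t_0}$ lies in $\cP_y$ once $y\ge\sqrt n$.
Applying Lemmas~\ref{lem:norm} and~\ref{lem:one} at the dyadic scales down
to $y_0$ gives
\begin{equation}\label{eq:regular}
\M(\Omega_{t_0}\setminus\cG_{y_0})\le1+3Z\sum_{y\ge y_0}e^{-y}
\le1+\frac Z{100}.
\end{equation}

\subsection{A Wide Gap Is Unlikely}

\begin{lemma}\label{lem:wide}
There is an integer $t\ge t_0$, independent of $n$ and $k$, such that
$\M(\cG_{y_0}\cap\Omega_t)\le Z/100$.
\end{lemma}

\begin{proof}
Put $H=100\Lambda y_0$, and take $t$ large in terms of $\Lambda$ and
$y_0$. Constants $C'$ may depend on $\Lambda$ and $y_0$, but not on $t$.

For a state of $\cG_{y_0}\cap\Omega_t$, let $y$ be the least dyadic number
with $N_+(Hy)\ge y^2$. By \eqref{eq:tame}, at least $\alpha n/2$ vertices
on side $+$ have height at most $C\sqrt n$. So $y$ exists and
$y^2\le\alpha n/2$. Also $y\ge t/H$. Let $\cA\subset\cG_y$ be the set of
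states with a given $y$.

By minimality, for $r<y^2$ the $r$th lowest height on side $+$ exceeds
$H\sqrt r/2$. Let $D$ be an exchange with $|D|<y^2$, and let
$v\in D\setminus S$. Counting one vertex of $D\cap S$ and the other
vertices of $D\setminus S$, we get
\[
h(D\setminus\{v\})\ge t+\sum_{r<|D|/2}\frac{H\sqrt r}2
\ge\frac H{24}|D|^{3/2}.
\]
Apply \eqref{eq:stiff} for $\cG_{y_0}$, where $\nu\le y_0^2|D|$. Use its
first form for $v$ and its second form for the other vertices. With
$\xi=\Lambda y_0(1+\log(1+h_v))$, this gives
\begin{equation}\label{eq:small}
X(D)\ge h_v-\xi\sqrt{|D|}+(H/48-\Lambda y_0)|D|^{3/2}\ge h_v-\xi^{3/2}.
\end{equation}

Apply Lemma~\ref{lem:comp} with $\tau=2H/y$. Then
$\sum\mu(h')\ge\M(\cA)/C'$, and all sources satisfy $0\le h'_v-h_v\le2$.
Put $\zeta=\lceil\sqrt y\rceil\ge t_0$, and fix $h'$ with a source. Call
$v\notin S$ a \emph{candidate} if
\[
\zeta\le h'_v\le\min\{Hy+2,\ \Lambda\sqrt n\}.
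\]
There are at least $y^2-4R\zeta^2\ge y^2/2$ candidates. For a candidate
$v$, choose the integer $j\ge0$ with $h'_v-2j\zeta\in[\zeta,3\zeta)$, and
put $f=j\zeta1_{\{v\}}$.

We have $\ell_f(D)=0$ if $v\notin D$, and $\ell_f(D)\le h'_v-\zeta$ if
$v\in D$. If $|D|\ge y^2$, then $\sigma(D)\ge2Hy\ge h'_v$. If $|D|<y^2$
and $v\in D$, then \eqref{eq:small} gives
\[
\sigma(D)\ge h'_v-2-C'(\log y)^{3/2}\ge h'_v-\zeta .
\]
Thus $\ell_f\le\sigma$, and $\mu(h')\le C'\M[h'']$ for $h''=h'-2f$. All
entries of $h''$ are at least $t_0$.

Given $h''$, the vertex $v$ is one of at most $36R\zeta^2+1$ vertices on
side $+$ with height below $3\zeta$. There are at most $C'y/\zeta$ values
of $j$, and $(v,j)$ determines $h'$. So each $h''$ arises at most
$C'y^{3/2}$ times. Double counting gives
\[
\M(\cA)\le C'y^{-1/2}Z .
\]
The sum over dyadic $y\ge t/H$ is at most $Z/100$ when $t$ is large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
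We first compare $Z$ with $\E\gamma_k$. Apply Lemma~\ref{lem:comp} with
$y=y_0$, $\cA=\cG_{y_0}$, $\tau=3/y_0^2$, and $f=0$. For large $y_0$ we
get $\sum\mu(h')\ge\M(\cG_{y_0})/4$.

Every nonempty exchange has $\sigma(D)\ge3$. This is immediate for
$|D|\ge y_0^2$. For smaller $D$ it follows from \eqref{eq:stiff}, which
gives $X(D)\ge|D|(t_0/2-\Lambda y_0)$. If $S$ is not the unique optimum of
$G'$, then a nonempty exchange minimizes $X_{G'}$, so the minimum in
Lemma~\ref{lem:comp}(b) is at most $e^{-3}w(G')$. In all cases it is at
most $w(G')$. By \eqref{eq:link},
\[
\M(\cG_{y_0})\le4\,\E\gamma_k+4e^{-3}Z\le4\,\E\gamma_k+Z/5 .
\]
Together with \eqref{eq:regular}, this yields $Z\le6\,\E\gamma_k+2$.

Now \eqref{eq:link}, \eqref{eq:regular}, and Lemma~\ref{lem:wide} give
\[
\E\gamma_k-2t\le\M(\Omega_t)\le1+Z/50\le2+\tfrac12\E\gamma_k .
\]
Hence $\E\gamma_k\le4t+4$.
\end{proof}

\section{Penalty Bounds: Comparison with Earlier Conditions}\label{sec:comp}

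For SkS on a typical $G(n,p)$ with $k$ proportional to $n$, the penalties
of Lasserre and of Gusmeroli and Wiegele have order $n^2$, as the formulas
in~\cite{KKP} show. The calculable penalty of~\cite{KKP} has order $n$.
The next proposition shows what a spectral estimate adds, and why both
penalty terms are needed in Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:comp}
Let $G$ be tame, which in $G(n,p)$ has probability at least $1-4^{-n}$.
Let $\alpha n\le k\le(1-\alpha)n$.
\begin{enumerate}
\item[(a)] For $Q=A$, we have $(A_k-B_k)/2\le C\sqrt n$, and hence
$\eta_k^*\le C\sqrt n$.
\item[(b)] For $Q=A$ and $\lambda=0$, exactness requires
$\eta\ge pk-C\sqrt n$.
\item[(c)] For $Q=A$, at most $(n+d_{\max})/2$ cardinalities admit an
exact pair with $\eta=0$, where $d_{\max}$ is the maximum degree of $G$.
\item[(d)] For $Q=-A$, we have $(A_k-B_k)/2\ge pn/4-C\sqrt n$ and
$\eta_k^*\ge p/2-C/\sqrt n$.
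\end{enumerate}
\end{proposition}

\begin{proof}
Delete a vertex of at least average degree from a sparsest $(l+1)$-set,
and add to a sparsest $l$-set an outside vertex with at most the average
number of neighbors in it. This gives
\[
pl-\|J\|\le q_{l+1}-q_l\le pl+\|J\|\sqrt{l/(n-l)} .
\]
So $A_k\le pk+C\sqrt n$ and $B_k\ge pk-C\sqrt n$, which proves (a). For
(b), exactness with $\lambda=0$ requires $\eta>q_k-q_{k-1}$.

The cardinalities in (c) are the interior vertices of the lower convex
hull of the points $(l,q_l)$. Its edges of horizontal length one have
distinct integer slopes in $[0,d_{\max}]$, and its other edges have
horizontal length at least two. So it has at most $(n+d_{\max}+1)/2$
edges.

In (d) we have $q_l=-p\binom l2+O(n^{3/2})$. For $i=0$ and $j=n$, the two
slopes in \eqref{eq:eta} therefore differ by $pn/2+O(\sqrt n)$.
\end{proof}

With high probability $d_{\max}=(p+o(1))n$. By (b) and (c), the quadratic
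term alone needs a coefficient of order $n$, and the linear term alone
fails for a positive proportion of the cardinalities. Used together, they
work with bounded $\eta$ for most cardinalities. By (d), for the densest
$k$-subgraph problem the condition of \cite[Theorem~2.1]{KKP} demands
$\eta$ of order $n$, even when $A_k$ and $B_k$ are known exactly. The true
threshold has constant order for most $k$.

\section{Summary and Outlook}\label{sec:sum}

The smallest quadratic penalty for a cardinality constraint is given by
\eqref{eq:eta}. On $G(n,p)$ it is bounded independently of $n$ for most
$k$, for both the sparsest and the densest $k$-subgraph problem. For these
$k$, the linear penalty can be found by bisection with an exact inner
solver. This agrees in order of magnitude with the small penalties
observed in~\cite{KKP}, although our constants are far larger than the
observed values.

Two questions remain open here. For a single prescribed cardinality, such
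as $k=\lfloor n/2\rfloor$, we only have the bound $O(\sqrt n)$ of
Proposition~\ref{prop:comp}(a). Our argument also does not cover sparse
random graphs, where $p$ tends to zero.

\end{document}
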